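# Limits of Individual Detection from χ²-Statistics and p-Values in Genome-Wide Association Studies

Claude

*Autonomous unpublished manuscript*

**Abstract**

Attacks of the kind introduced by Homer et al. detect a participant of a genome-wide association study once the number $d$ of published SNPs is large compared with the sample size $N$. These attacks use the direction of each association, which $\chi^2$-statistics and $p$-values do not contain. We determine the exact asymptotic power of the best possible attack on such statistics, released with a vanishing amount of noise. The result covers the Pearson and allelic tests, unequal numbers of cases and controls, true genetic effects, arbitrary linkage disequilibrium within independent blocks, and an adversary who knows any number of the other records. When no records are known and the blocks have bounded size, the $d/N$ law disappears: nearly $N^2$ statistics can be published, and the power of every attack is bounded in terms of the genetic separation between cases and controls. When $m$ records are known, the threshold falls to $N^2/m$. Public controls therefore restore a linear attack, and no accurate release mechanism can prevent it.

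## 1. Introduction

A case-control genome-wide association study (GWAS) genotypes $N$ people at $d$ single-nucleotide polymorphisms (SNPs) and tests each SNP for association with a disease. Its basic output is a list of $\chi^2$-statistics or $p$-values.

Homer et al. [1] showed that allele frequencies can reveal whether a given person took part in such a study. Sankararaman et al. [2] and Visscher and Hill [3] found that the power of the best attack is governed by the ratio $d/N$. Related results hold for genotype frequencies [4], regression coefficients [5] and noisy means [6]. Dwork et al. [7] showed that tracing survives arbitrary distortion of the frequencies, provided that they remain accurate enough.

These findings led Uhler et al. [8], Johnson and Shmatikov [9] and Yu et al. [10] to develop differentially private methods for releasing test results. The noise in these methods grows with the number of results, so only a few top SNPs are published. Yu et al. also considered studies whose controls are public, and found that this barely changes the sensitivity of the $\chi^2$-statistic.

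The attacks in [1–7], however, do not apply to $\chi^2$-statistics. They ask whether the published numbers lean towards the target's alleles, and a $\chi^2$-statistic has no direction. Wang et al. [11] attacked test statistics, but with the help of published pairwise linkage disequilibrium (LD) statistics. Craig et al. [12] review the risks of different summaries, and Ghasemian et al. [13] study auxiliary information empirically. We know of no earlier result that gives the power of the best attack on a genome-wide list of $p$-values.

In this paper we find that power. For independent SNPs the conclusions are as follows, up to logarithmic factors.

- If the adversary knows no other participant's record, $N^2$ statistics can be published. What they leak about participation is controlled by the total strength of the true effects, and not by $d/N$. The exponent 2 cannot be improved.
- If the adversary holds $m$ participants' genomes, the threshold is $N^2/m$. This remains true if they are mixed, without labels, among a comparable number of other genomes.
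- If the controls are public, the threshold is $N$, and above it every accurate mechanism can be attacked. In particular, differential privacy cannot reach the range in the first statement.

Our adversary is uncertain about part of the data, as in noiseless privacy [14], and we measure leakage by a Gaussian power curve, as in [2, 15]. That symmetry destroys Fisher information near the origin is familiar from mixture models and orbit recovery [16]. The main difficulty here is that $d$ may be almost $N^2$, so errors of order $1/N$ in the likelihood ratio of each SNP must be controlled. We do this by combining a central limit theorem of Zhai [17] with a stability lemma for conditional expectations.

Section 2 sets out the model and Section 3 gives the general formula. Section 4 derives the guarantees and the matching attacks. Section 5 evaluates the formulas for the study design used in [10].

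## 2. Main Definitions and Notation

### 2.1. SNP summaries

There are $R$ cases and $S$ controls, and $N=R+S$. We code a genotype $g\in\{0,1,2\}$ as a vector $x\in\mathbb R^r$.

- For the allelic test, $r=1$, $x=g/2$ and $V(p)=p(1-p)/2$.
- For the Pearson test, $r=2$, $x=(\mathbb I_{g=1},\mathbb I_{g=2})$ and $V(p)=\operatorname{diag}(p)-pp^\top$.

At SNP $j$, let $\bar x_j$, $\bar y_j$ and $\hat p_j$ be the means of the cases, the controls and the whole sample. Put $A(p)=V(p)^{-1/2}$ and
$$Z_j=\sqrt{RS/N}\,A(\hat p_j)(\bar x_j-\bar y_j),\qquad Y_j=\|Z_j\|^2 .$$
Then $Y_j$ is exactly the allelic or Pearson statistic of [10]. We set $Z_j=0$ if a margin of the table is empty.

Cases and controls are drawn independently from distributions $P$ and $Q$. The SNPs fall into blocks of sizes $b_k\le b$, and the blocks are independent under $P$ and under $Q$. Within a block, $P$ and $Q$ are arbitrary. A subscript $j$ refers to a SNP, and a subscript $k$ to the stacked vector of a block.

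We fix $c>0$ and assume that $R,S\ge cN$. We also assume that $p_j=\mathbb E\hat p_j$ gives probability at least $c$ to each of the $r+1$ alleles or genotypes. Constants $C$ depend only on $c$. Limits are taken as $N\to\infty$, and all other parameters may vary with $N$.

Let $A_k$ be block diagonal with entries $A(p_j)$. The standardized effects and LD matrices are
$$\delta_k=A_k(\mathbb E_Px_k-\mathbb E_Qx_k),\qquad \Sigma^P_k=\operatorname{Cov}_P(A_kx_k),\qquad \Sigma^Q_k=\operatorname{Cov}_Q(A_kx_k).$$
In the *null model*, $P=Q$ and the SNPs are independent and in Hardy–Weinberg equilibrium. Then $b=1$, $\delta=0$ and $\Sigma^P_k=\Sigma^Q_k=I$.

### 2.2. Releases and adversaries

**Definition 1.** A *blockwise release* with noise level $\sigma\in(0,1]$ publishes $T_k=\psi_k(Z_k+\sigma W_k)$ for each $k$. The $\psi_k$ are fixed measurable functions and the $W_k$ are independent standard normal vectors.

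**Definition 2.** The adversary knows $P$, $Q$, and the records of the first $m_1<R$ cases and the first $m_0\le S$ controls. We write $m=m_0+m_1$. Given the release and a target genome $X$, the adversary tests
$$H_{\rm out}:\ X\sim P\text{ is independent of the study}\qquad\text{against}\qquad H_{\rm in}:\ X\text{ is the last case}.$$
We write $\pi(\alpha)$ for the largest power of any level-$\alpha$ test, conditional on the known records.

The target has the disease under both hypotheses, so $\pi$ measures what is learned about participation. The adversary already knows all true effects and all LD, and gains nothing from independent reference panels. A target who is a control is treated by exchanging the two groups.

## 3. Power Results

For $d$ independent allele frequencies in a pool of $n$ people, the optimal power is approximately $\Phi(\Phi^{-1}(\alpha)+\sqrt{d/n})$, where $\Phi$ is the standard normal distribution function [2]. We now find what replaces $\sqrt{d/n}$ for an arbitrary blockwise release.

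Let $Z^0_k=\sqrt{RS/N}\,A_k(\bar x_k-\bar y_k)$ be the linearized score. Given the known records, let $\lambda_k$ be its mean. Its conditional covariance is
$$\Gamma_k=\frac SN\Big(1-\frac{m_1}R\Big)\Sigma_k^P+\frac RN\Big(1-\frac{m_0}S\Big)\Sigma_k^Q .$$
Put $\Omega_k=\Gamma_k+\sigma^2I$. For $U\sim\mathcal N(\lambda_k,\Omega_k)$, the Fisher information about the mean in $\psi_k(U)$ is
$$J_k=\operatorname{Cov}\Big(\mathbb E\big[\Omega_k^{-1}(U-\lambda_k)\,\big|\,\psi_k(U)\big]\Big).$$

**Theorem 3.1.** *Suppose that*
$$\Delta:=\frac{b\,(bd+N\|\delta\|^2)\log^3N}{\sigma^4N^2}\longrightarrow0. \tag{1}$$
*Then for every blockwise release and every $\alpha\in(0,1)$,*
$$\pi(\alpha)-\Phi\big(\Phi^{-1}(\alpha)+\mu\big)\to0\quad\text{in probability},\qquad\text{where}\quad \mu^2=\frac S{RN}\sum_k\operatorname{tr}\big(\Sigma_k^PJ_k\big). \tag{2}$$

*Proof.* See Appendix A. □

If $b$ and $\|\delta\|$ are bounded and $d\le N^{2-\eta}$ with $0<\eta\le1$, condition (1) allows $\sigma=N^{-\eta/5}$. It also allows the blocks to grow polynomially with $N$.

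If the signed scores are published, then $J_k=\Omega_k^{-1}$. In the null model with $m=0$ this gives $\mu^2=rdS/\{RN(1+\sigma^2)\}$, the familiar $d/N$ law. The next lemma describes the effect of removing the signs. For $u\sim\mathcal N(te_1,I_r)$, let $\mathcal I_r(t)=\operatorname{Var}\,\mathbb E[u_1\mid\|u\|]$. This is the Fisher information about $t$ in $\|u\|$.

**Lemma 3.2.**

(i) $\ 2t^2/(r+2t^2)\le\mathcal I_r(t)\le\min\{1,\,2t^2/r\}$.

(ii) *If $u\sim\mathcal N(\theta,I_q)$ and $\psi$ is even, then* $\mathbb E\big\|\mathbb E[u-\theta\mid\psi(u)]\big\|^2\le(q+1)\|\theta\|^2$.

*Proof.* See Appendix B. □

To apply the lemma, put $u=\Omega_k^{-1/2}U$ and $\theta_k=\Omega_k^{-1/2}\lambda_k$. Then
$$\operatorname{tr}(\Omega_kJ_k)=\mathbb E\big\|\mathbb E[u-\theta_k\mid\psi_k(U)]\big\|^2. \tag{3}$$

## 4. Privacy-Preserving Release of All $d$ Statistics

We consider two mechanisms. Let $\Omega_k^0$ denote $\Omega_k$ when $m=0$.

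> **Algorithm 1.** Release of all $\chi^2$-statistics.
>
> **Input:** The scores $Z_j$ and the noise level $\sigma$.
>
> **Output:** $T_j=\|Z_j+\sigma W_j\|^2$ for every SNP $j$.

> **Algorithm 2.** Release of decorrelated $\chi^2$-statistics.
>
> **Input:** The scores $Z_k$, the population matrices $\Omega^0_k$ and the noise level $\sigma$.
>
> **Output:** The squared coordinates of $(\Omega_k^0)^{-1/2}(Z_k+\sigma W_k)$ for every block $k$.

By rotation invariance, Algorithm 1 can be run from the $Y_j$ alone. Any attack on it therefore also applies to the exact statistics. Referring $T_j/(1+\sigma^2)$ to the $\chi^2_r$ distribution gives $p$-values, with the noncentrality reduced by the factor $1+\sigma^2$. Our guarantees extend to these $p$-values and to any top-$M$ list computed from them. Algorithm 2 squares the correlation-adjusted scores of Zuber and Strimmer [18].

### 4.1. Results when no records are known

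Define the *genetic separation* $D$ by
$$D^2=\sum_k\delta_k^\top(\Omega_k^0)^{-1}\delta_k .$$
It is at most the largest standardized difference between cases and controls that a linear genetic score can achieve. Like heritability, it describes the disease and does not grow with the sample size.

Let $\kappa$ be the smallest number with $\Sigma_k^P\preceq\kappa\Omega^0_k$ for all $k$. We always have $\kappa\le N/S$, and $\kappa\le1$ if cases and controls have the same LD matrices.

**Theorem 4.1.** *Let $m=0$.*

(i) *For Algorithm 1,* $\ \mu^2\le(rb+1)\,\kappa\,(S/N)^2D^2$.

(ii) *For Algorithm 2,* $\ \mu^2\le2\kappa\,(S/N)^2D^2$.

(iii) *Consider the allelic test, with independent SNPs in Hardy–Weinberg equilibrium in both groups. If $\sigma\to0$ and $\max_jN\delta_j^2\to0$, then Algorithm 1 has* $\ \mu^2=(2+o(1))(S/N)^2D^2$.

*Proof.* Here $\lambda_k=\sqrt{RS/N}\,\delta_k$, so $\sum_k\|\theta_k\|^2=(RS/N)D^2$. Also $\operatorname{tr}(\Sigma^P_kJ_k)\le\kappa\operatorname{tr}(\Omega_kJ_k)$.

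Part (i) follows from (3) and Lemma 3.2(ii). In Algorithm 2, the coordinates of $u$ are independent and each is observed up to sign. So (3) equals $\sum_i\mathcal I_1(\theta_{ki})\le2\|\theta_k\|^2$, which gives (ii).

In (iii), $J_j=\mathcal I_1(\theta_j)/\Omega_j$. Uniformly in $j$, we have $\Sigma_j^P\to1$, $\Omega_j\to1$ and $\theta_j\to0$. Lemma 3.2(i) then gives $\mathcal I_1(\theta_j)=(2+o(1))\theta_j^2$. □

If $\delta=0$, then under (1) no attack does asymptotically better than guessing, whatever the LD within blocks. If $R=S$, Algorithm 2 has $\mu\le D$. In this sense the whole release separates participants from non-participants no better than the genome already separates cases from controls.

The order $b$ in part (i) is necessary, which is the reason for Algorithm 2.

**Proposition 4.2.** *For the allelic test with $R=S$ and $m=0$, there are populations with $D>0$ for which Algorithm 1 has $\mu^2\ge(b-1)(S/N)^2D^2/64$.*

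*Proof.* In each block of size $b$, draw two independent haplotypes. With probability $1/2$ a haplotype repeats a single Bernoulli$(p)$ allele, and otherwise its alleles are independent Bernoulli$(p)$. Take $p=\frac12+\eta$ for cases and $p=\frac12-\eta$ for controls. Choose $\eta\in(0,\frac14]$ so small that $\lambda_k=t\mathbf 1$ with $t\le1$.

Then $\Sigma_k^P=\Sigma_k^Q=(1-4\eta^2)(I+\mathbf 1\mathbf 1^\top)/2$, so $\|\theta_k\|^2\le4t^2$. The squares $U_j^2$ have covariance matrix $K=2\,\Omega_k\circ\Omega_k+4t^2\Omega_k$, where $\circ$ is the entrywise product. The information inequality gives $J_k\succeq4t^2K^{-1}$. On $\mathbf 1^\perp$, the eigenvalue of $K$ is at most 16 and that of $\Sigma_k^P$ is at least $1/4$. Hence $\operatorname{tr}(\Sigma_k^PJ_k)\ge(b-1)t^2/16\ge(b-1)\|\theta_k\|^2/64$. □

### 4.2. Results when some records are known

Known records move $\lambda_k$ away from zero, and so act as a partial key to the missing signs. In the null model, the share of the variance of $Z^0_j$ that they explain is
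$$\gamma=\frac{Sm_1}{NR}+\frac{Rm_0}{NS}.$$

**Theorem 4.3.** *Consider Algorithm 1.*

(i) *If $m_1\le R/2$ and $m_0\le S/2$, then* $\ \mathbb E\mu^2\le Cb\,(D^2+dm/N^2)$.

*In the null model with $d\to\infty$ and $\sigma\to0$, the following also hold.*

(ii) *If $1\le m=o(N)$, then* $\ \mu^2=(2+o_P(1))\,d\gamma S/(RN)$, *which is of order $dm/N^2$.*

(iii) *If all controls and no cases are known, then, with $G\sim\mathcal N(0,I_r)$,*
$$\mu^2=(1+o_P(1))\,\frac dR\;\mathbb E\,\mathcal I_r\Big(\sqrt{R/S}\,\|G\|\Big).$$

*Proof.* In (i), we have $\Omega_k\succeq\Omega_k^0/2$ and $\Sigma_k^P\preceq C\Omega_k$. So (3) and Lemma 3.2(ii) give $\mu^2\le(Cb/N)\sum_k\|\theta_k\|^2$. The vector $\lambda_k$ has mean $\sqrt{RS/N}\,\delta_k$ and covariance $\Omega_k^0-\Omega_k\preceq C(m/N)\Omega_k$. Hence $\mathbb E\sum_k\|\theta_k\|^2\le C(ND^2+dm/N)$.

In the null model, $\Omega_j=\omega I$ with $\omega=1-\gamma+\sigma^2$, and
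$$\mu^2=\frac S{RN\omega}\sum_j\mathcal I_r\big(\|\lambda_j\|/\sqrt\omega\big).$$
The $\lambda_j$ are independent and centered, with covariance $\gamma I$ and $\mathbb E\|\lambda_j\|^4\le C\gamma^2$. For (ii), use $\gamma\to0$, the expansion $\mathcal I_r(t)=2t^2/r+O(t^4)$ and Chebyshev's inequality.

For (iii), we have $\gamma=R/N$ and $\omega=S/N+o(1)$. The function $\mathcal I_r$ is bounded and continuous, so the central limit theorem gives the mean of each summand, uniformly in $j$. Chebyshev's inequality completes the proof. □

Public controls therefore move the threshold from about $N^2$ to $N$. The sensitivity calculation in [10] cannot detect this, because differential privacy already allows the adversary to know every other record.

### 4.3. Matching attacks

We now give three explicit attacks on the allelic statistic. The first shows that the exponent in (1) is the right one. The second shows that the adversary need not know which genomes belong to participants. It adapts the spectral method of phase retrieval [19].

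Write $\xi_j(x)=A(p_j)(x_j-p_j)$ for the standardized genotype.

**Theorem 4.4.** *Consider the null model with all allele frequencies $1/2$, the allelic test, and Algorithm 1 with any $\sigma\in[0,1]$.*

(i) *If $d/N^2\to\infty$, then with no known records a test based on $\sum_j(\xi_j(X)^2-1)T_j$ has both error probabilities tending to 0.*

(ii) *Suppose the adversary holds $n\le N^2$ unlabeled genomes. Of these, $m\to\infty$ are participants and the rest are independent draws from $P$. Suppose that $dm^2/(nN^2\log^2N)\to\infty$. Let $\zeta_j\in\mathbb R^n$ list their standardized genotypes at SNP $j$. Then, with probability $1-o(1)$, the top eigenvector of $\sum_jT_j\zeta_j\zeta_j^\top$ classifies all but $o(m)$ of the genomes correctly as case, control or non-participant, up to exchanging the first two labels.*

*Proof.* See Appendix C. □

The third attack applies to every accurate mechanism. It follows the correlation argument of [7], with the public controls supplying the signs.

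**Theorem 4.5.** *Consider the null model and the allelic test, with $d\ge N$ and $N$ large. Suppose an arbitrary mechanism outputs $T\in\mathbb R^d$ with $d^{-1}\sum_j(T_j-Y_j)^2\le c^2/4$ with probability at least $2/3$. There is a constant $c_1>0$, depending only on $c$, such that an adversary who knows the controls has a test of level $e^{-c_1d/N}$ and power at least $c_1$ against a uniformly chosen case.*

*In particular, if the mechanism is $\epsilon$-differentially private for the cases, then $\epsilon\ge c_1d/N+\log c_1$.*

*Proof.* See Appendix C. □

In the null model, Algorithm 1 has mean squared error $O(\sigma^2)$. So for $N\ll d\le N^{2-\eta}$ it can have vanishing error and defeat every adversary with $m=0$. No mechanism with bounded $\epsilon$ has even a small constant error in this range.

## 5. Application to the WTCCC Study Design

The Wellcome Trust Case Control Consortium (WTCCC) study of Crohn's disease analyzed in [10] has $R=1748$ and $S=2938$. Table 1 evaluates our limit formulas for this design, with the allelic test, $d=50{,}000$ independent SNPs and $\sigma\to0$. The last row uses the lower bound in Lemma 3.2(i). The entries illustrate the asymptotic results. They are not finite-sample guarantees, and no genotype data were used.

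Table 1: Limiting power of the best attack.

| Release | Known records | True effects | $\mu$ | Power at $\alpha=0.01$ |
|---|---|---|---|---|
| Signed scores | none | none | 4.23 | 0.97 |
| $\chi^2$-statistics | none | none | 0 | 0.01 |
| $\chi^2$-statistics | none | many small, $D=1$ | 0.89 | 0.075 |
| $\chi^2$-statistics | 100 controls | none | 0.67 | 0.05 |
| $\chi^2$-statistics | all controls | none | $\ge3.25$ | $\ge0.82$ |

Removing the signs takes away most of the adversary's power, and publishing the controls gives most of it back.

## 6. Conclusions

We have determined the limiting power of the best attack on a genome-wide list of $\chi^2$-statistics. Below about $N^2$ SNPs, the statistics reveal participation only to the extent that the adversary can predict their signs. In our model there are two sources of such predictions: the true genetic effects and the genomes of other participants. The first contributes an amount that does not grow with $N$, although LD can amplify it. The second makes the confidentiality of the controls important for the privacy of the cases.

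The guarantees have limits. They concern a single release, they average over the target and the unknown records, and they are weaker than differential privacy. They require common variants, independent blocks and a small amount of noise. We have not proved that unperturbed statistics are safe, and LD without a block structure remains open.

# Appendices

## Appendix A. Proof of Theorem 3.1

We use the following form of Theorem 1.1 of Zhai [17]. Let $X_1,\dots,X_n$ be i.i.d. centered vectors in $\mathbb R^q$ with $\|X_i\|\le\beta$. Then $\sum_iX_i$ can be coupled with a centered normal vector of the same covariance so that their $L^2$ distance is at most $5\sqrt q\,\beta(1+\log n)$.

We also need a stability lemma that holds uniformly over all functions $\psi$.

**Lemma A.1.** *Let $Z$ and $G$ be random vectors with $\mathbb E\|Z-G\|^2\le w^2$. Let $W$ be an independent standard normal vector and $h$ a unit vector. Put $F(Z)=\big\|\mathbb E[\langle h,W\rangle\mid\psi(Z+\sigma W)]\big\|_2$. Then for every $B\ge1$,*
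$$|F(Z)-F(G)|\le3Bw/\sigma+2e^{-B^2/4}.$$

*Proof.* Let $\Pi$ and $\Pi'$ be the laws of $(Z,G,U)$ when $U=Z+\sigma W$ and $U=G+\sigma W$, respectively. Let $f$ and $f'$ be the square roots of their densities with respect to $\rho=(\Pi+\Pi')/2$. The formula for the Hellinger distance between normal laws gives
$$\|f-f'\|_{L^2(\rho)}^2=2\,\mathbb E\big(1-e^{-\|Z-G\|^2/(8\sigma^2)}\big)\le w^2/(4\sigma^2).$$

Let $\varphi$ be $\langle h,U-Z\rangle/\sigma$ clipped to $[-B,B]$. Clipping moves a standard normal variable by at most $e^{-B^2/4}$ in $L^2$. So the $L^2$ distance between $\varphi$ and $\langle h,W\rangle$ is at most $e^{-B^2/4}$ under $\Pi$, and at most $e^{-B^2/4}+w/\sigma$ under $\Pi'$.

Let $\mathbb E_\psi$ denote conditional expectation given $\psi(U)$ under $\rho$. Put $\Psi(f)=\mathbb E_\psi[\varphi f^2]/(\mathbb E_\psi f^2)^{1/2}$, with $0/0=0$. By Bayes' formula,
$$\big\|\mathbb E_\Pi[\varphi\mid\psi(U)]\big\|_{L^2(\Pi)}=\|\Psi(f)\|_{L^2(\rho)},$$
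and likewise for $\Pi'$ and $f'$.

Let $a$, $a'$ and $\eta$ be the conditional $L^2$ norms of $f$, $f'$ and $f-f'$. Where $a\ge a'$, the Cauchy–Schwarz inequality gives
$$|\Psi(f)-\Psi(f')|\le\frac{B\eta(a+a')}a+\frac{Ba'(a-a')}a\le3B\eta .$$
The other case is symmetric. Hence $\|\Psi(f)-\Psi(f')\|_{L^2(\rho)}\le3Bw/(2\sigma)$. Adding the two clipping errors proves the lemma. □

*Proof of Theorem 3.1.*

**Step 1: Regularization.** Compose $A(\cdot)$ with the Euclidean projection onto the set where all $r+1$ frequencies are at least $c/2$. This makes $A$ bounded and Lipschitz. By (1), $d\le N^2$ eventually, so Hoeffding's inequality shows that the release changes with probability $o(1)$ under either hypothesis. Given the known records, this probability is $o_P(1)$. The curve in (2) is continuous at $\alpha$ uniformly in $\mu$, so it suffices to treat the modified release.

From now on, $\mathbb E$ and $\|\cdot\|_2$ are conditional on the known records, and $\bar{\mathbb E}$ is unconditional.

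**Step 2: The likelihood ratio.** Work under $H_{\rm out}$ and let $X'$ be the last case. Let $Z^*$ and $\hat p^*$ be computed with $X$ in place of $X'$, and put $v=(Z^*-Z)/\sigma$. Then
$$\sigma v_j=\sqrt{RS/N}\,\Big[A(\hat p_j^*)\frac{X_j-X_j'}R+\big(A(\hat p_j^*)-A(\hat p_j)\big)(\bar x_j-\bar y_j)\Big]. \tag{A.1}$$
Since $\|\hat p_j^*-\hat p_j\|\le C/N$, we have $\|v_k\|\le\tau_k:=C\sigma^{-1}\sqrt{b_k/N}$. Note that $\sum_k\tau_k^4\le C\Delta$, so all $\tau_k\le1$ eventually.

Under $H_{\rm in}$, the pair $(X_k,T_k)$ has the law of $\big(X_k,\psi_k(Z_k+\sigma(W_k+v_k))\big)$. The blocks are independent under both hypotheses. The Gaussian shift formula therefore shows that the likelihood ratio is $\Lambda=\prod_k(1+\ell_k)$, where
$$1+\ell_k=\mathbb E\big[e^{\langle v_k,W_k\rangle-\|v_k\|^2/2}\,\big|\,X_k,T_k\big]. \tag{A.2}$$
The $\ell_k$ are independent and centered. By Jensen's inequality, $\sum_k\mathbb E\ell_k^4\le C\sum_k\tau_k^4\to0$.

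Put $\nu^2=\sum_k\mathbb E\ell_k^2$. We claim that $\pi(\alpha)-\Phi(\Phi^{-1}(\alpha)+\nu)\to0$ along every sequence of known records. By passing to subsequences, we may assume that $\nu\to\nu_\infty\in[0,\infty]$.

- If $\nu_\infty=0$, then $\mathbb E(\Lambda-1)^2\le e^{\nu^2}-1\to0$, so $\pi(\alpha)\to\alpha$.
- If $0<\nu_\infty<\infty$, the fourth-moment bound gives $\sum\ell_k\Rightarrow\mathcal N(0,\nu_\infty^2)$. It also gives $\sum\ell_k^2\to\nu_\infty^2$ and $\max|\ell_k|\to0$ in probability. Thus $\log\Lambda\Rightarrow\mathcal N(-\nu_\infty^2/2,\nu_\infty^2)$. By Le Cam's third lemma [20], the limit under $H_{\rm in}$ is $\mathcal N(\nu_\infty^2/2,\nu_\infty^2)$. The claim follows from the Neyman–Pearson lemma.
- If $\nu_\infty=\infty$, consider $\sum\ell_k$. Under $H_{\rm out}$ it has mean 0 and variance $\nu^2$. Under $H_{\rm in}$ it has mean $\nu^2$ and variance at most $\sum\mathbb E\,\ell_k^2(1+\ell_k)\le2\nu^2+o(1)$. So $\pi(\alpha)\to1$.

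It remains to show that $\bar{\mathbb E}(\nu-\mu)^2\le C\Delta$.

**Step 3: Linearization.** Put $a_k(x)=\sqrt{S/(RN)}\,A_k(x_k-\mathbb E_Px_k)$. By (A.1),
$$\sigma v_k=a_k(X)-a_k(X')+e_k,\qquad \|e_j\|\le CN^{-1/2}\big(\|\hat p_j^*-p_j\|+\|\bar x_j-\bar y_j\|\big).$$
Similarly, $\|Z_j-Z_j^0\|\le C\sqrt N\,\|\hat p_j-p_j\|\,\|\bar x_j-\bar y_j\|$. The second and fourth moments of sample means then give
$$N\,\bar{\mathbb E}\|e_k\|^2+\bar{\mathbb E}\|Z_k-Z_k^0\|^2\le C\big(b_k/N+\|\delta_k\|^2\big). \tag{A.3}$$

Given $v_k$, the exponential in (A.2) differs from $1+\langle v_k,W_k\rangle$ by a variable with second moment $e^{\|v_k\|^2}-1-\|v_k\|^2\le\tau_k^4$. Put $s_k=\mathbb E[W_k\mid T_k]/\sigma$. The target $X$ is independent of $(X',W_k,T_k)$, and $e_k$ is independent of $W_k$. Hence $\ell_k$ is within $\tau_k^2+\|e_k\|_2/\sigma$ in $L^2$ of
$$\langle a_k(X),s_k\rangle-\sigma^{-1}\mathbb E[\langle a_k(X'),W_k\rangle\mid T_k].$$

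The first term has conditional mean zero given $T_k$. So does $\ell_k$, because $T_k$ has the same law under both hypotheses. Subtracting conditional means given $T_k$ is an $L^2$ contraction, and it removes the second term. Therefore
$$\|\ell_k-\langle a_k(X),s_k\rangle\|_2\le\tau_k^2+\|e_k\|_2/\sigma. \tag{A.4}$$

**Step 4: Normal approximation.** The vector $Z_k^0-\lambda_k$ consists of two independent i.i.d. sums, over the unknown cases and the unknown controls. Each summand has norm at most $C\sqrt{b_k/N}$. Applying Zhai's theorem to each sum, we can couple $Z_k$ with $G_k\sim\mathcal N(\lambda_k,\Gamma_k)$ at $L^2$ distance
$$w_k\le\|Z_k-Z_k^0\|_2+Cb_k(\log N)/\sqrt N .$$

For $U=G_k+\sigma W_k$, we have $\mathbb E[W_k\mid U]/\sigma=\Omega_k^{-1}(U-\lambda_k)$. So the analogue of $s_k$ for $G_k$ is centered with covariance $J_k$. Put
$$\mu_k^2=\mathbb E\big[a_k(X)^\top J_k\,a_k(X)\big]=\frac S{RN}\operatorname{tr}(\Sigma_k^PJ_k).$$
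For each value of $X$, apply Lemma A.1 in the direction of $a_k(X)$ with $B=2\sqrt{\log N}$. Since $\|a_k(X)\|\le C\sigma\tau_k$, we obtain
$$\big|\,\|\langle a_k(X),s_k\rangle\|_2-\mu_k\big|\le C\tau_k\big(\sigma^{-1}w_k\sqrt{\log N}+1/N\big). \tag{A.5}$$

Finally, $(\nu-\mu)^2\le\sum_k(\|\ell_k\|_2-\mu_k)^2$. Using (A.3)–(A.5) and $\sum_kb_k^2\le bd$, we get
$$\bar{\mathbb E}(\nu-\mu)^2\le C\left[\frac{bd}{\sigma^4N^2}+\frac{d+N\|\delta\|^2}{\sigma^2N^2}+\frac{b\log N}{\sigma^4N}\Big(\frac{bd\log^2N}N+\|\delta\|^2\Big)\right]\le C\Delta .\qquad\square$$

## Appendix B. Proof of Lemma 3.2

*Proof.* (i) By symmetry we may take $t\ge0$. Clearly $\mathcal I_r(t)\le\operatorname{Var}u_1=1$. Since $\operatorname{Cov}(u_1,\|u\|^2)=2t$ and $\operatorname{Var}\|u\|^2=2r+4t^2$, the Cauchy–Schwarz inequality gives the lower bound.

For the remaining bound, let $\omega$ be uniform on the unit sphere and put $M(y)=\mathbb Ee^{y\omega_1}$. Then
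$$\mathbb E[u_1\mid\|u\|=\rho]=\rho\,M'(t\rho)/M(t\rho).$$
We have $\mathbb E\omega_1^{2i+2}=\frac{2i+1}{r+2i}\mathbb E\omega_1^{2i}$. Comparing power series gives $0\le M'(y)\le yM(y)/r$ for $y\ge0$. Hence
$$\mathcal I_r(t)+t^2\le\frac tr\,\mathbb E\big[u_1\|u\|^2\big]=t^2+\frac{t^2(2+t^2)}r. \tag{B.1}$$

The ratio $\mathcal I_r(t)/(4t^2)$ is the Fisher information about the noncentrality $t^2$ of a $\chi^2_r$ variable. The noncentrality can be raised by any fixed $s>0$ by adding an independent $\chi^2_{2K}$ variable with $K\sim\text{Poisson}(s/2)$. Adding independent noise cannot increase information, so the ratio is nonincreasing in $t$. By (B.1), its limit at 0 is at most $1/(2r)$.

(ii) Rotate so that $\theta=te_1$. By Jensen's inequality, we may assume that the pair $\{u,-u\}$ is observed. The conditional mean of $u$ is then $u\tanh(tu_1)$. The first coordinate contributes $\mathcal I_1(t)\le2t^2$. Each other coordinate contributes
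$$\mathbb E\tanh^2(tu_1)\le t\,\mathbb E[u_1\tanh(tu_1)]=t\,\mathbb Eu_1=t^2 .\qquad\square$$

## Appendix C. Proofs of Theorems 4.4 and 4.5

The allelic statistic always satisfies $Y_j\le2N$. In the null model, $Y_j\le C(Z_j^0)^2$ except with probability $2e^{-N/C}$. Hoeffding's inequality therefore gives
$$\Pr(Y_j>t)\le Ce^{-t/C}. \tag{C.1}$$
The same bound holds for the output of Algorithm 1.

*Proof of Theorem 4.4.* Fix a SNP and code its $2N$ alleles as independent signs $\varepsilon_a$ with average $\bar\varepsilon$. Give person $i$ the weight $w_i=\sqrt{S/(RN)}$ if a case, $-\sqrt{R/(SN)}$ if a control, and 0 if not a participant. Give each of that person's alleles the weight $\tilde w_a=w_i/\sqrt2$. With $L=\sum_a\tilde w_a\varepsilon_a$, we have $Y(1-\bar\varepsilon^2)=L^2$. Hence
$$Y=L^2+L^2\bar\varepsilon^2+Y\bar\varepsilon^4 .$$
We claim that for distinct alleles $a$ and $a'$,
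$$\mathbb E[\varepsilon_a\varepsilon_{a'}T]=\mathbb E[\varepsilon_a\varepsilon_{a'}Y]=2\tilde w_a\tilde w_{a'}+O(N^{-2}). \tag{C.2}$$

The term $L^2$ contributes exactly $2\tilde w_a\tilde w_{a'}$. The term $Y\bar\varepsilon^4$ contributes $O(N^{-2})$, by (C.1) and Cauchy–Schwarz.

For the middle term, write $L=L_0+L_1$ and $\bar\varepsilon=e_0+e_1$, where $L_0$ and $e_0$ come from the two alleles. Then $|L_0|\le C/\sqrt N$, $|e_0|\le1/N$, $\mathbb EL_1^2\le1$ and $\mathbb Ee_1^2\le1/N$. In the expansion of $L^2\bar\varepsilon^2$, only terms of degree two or four in $(L_0,e_0)$ are correlated with $\varepsilon_a\varepsilon_{a'}$. These are $L_0^2e_1^2$, $4L_0e_0L_1e_1$, $e_0^2L_1^2$ and $L_0^2e_0^2$. Each is $O(N^{-2})$ in $L^1$, which proves (C.2).

(i) The variable $\xi_j(X)^2-1$ is the product of the target's two signs. The test statistic has mean 0 under $H_{\rm out}$. By (C.2), it has mean $(1+o(1))\,dS/(RN)$ under $H_{\rm in}$. Its variance is $O(d)$ under both. Since $d/N\gg\sqrt d$, Chebyshev's inequality applies.

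(ii) Discarding SNPs if necessary, assume $d\le N^5$. Put $H=d^{-1}\sum_jT_j\zeta_j\zeta_j^\top$, and let $w\in\mathbb R^n$ list the weights of the $n$ genomes.

By (C.2), an off-diagonal entry of $\mathbb EH$ is $2w_iw_l+O(N^{-2})$ if both people are participants, and it is 0 otherwise. Each diagonal entry is $\mathbb ET_1+O(1/N)$. Thus, in operator norm,
$$\mathbb EH=(\mathbb ET_1)I+2ww^\top+O(1/N),\qquad m/(CN)\le\|w\|^2\le1 .$$

Truncate each $T_j$ at $C\log N$. By (C.1), this changes $H$ with probability $o(1)$ and changes $\mathbb EH$ by $o(1/N)$. The truncated summands are positive semidefinite with norm at most $Cn\log N$, and their mean has norm at most $C$. The matrix Bernstein inequality [21] gives, with probability $1-o(1)$,
$$\|H-\mathbb EH\|\le C\Big(\sqrt{n\log^2N/d}+n\log^2N/d\Big)=o(m/N).$$

By the Davis–Kahan theorem [21], the top unit eigenvector is within $o(1)$ of $\pm w/\|w\|$. The nonzero entries of $w/\|w\|$ have size at least $1/(C\sqrt m)$. Thresholding at half this value and reading off the signs makes $o(m)$ errors. □

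*Proof of Theorem 4.5.* Let $u_j$ be $R^{-1/2}$ times the sum of $\xi_j$ over the cases, and $v_j$ be $S^{-1/2}$ times its sum over the controls. The adversary knows $v$. Put $h_j=-T_j\operatorname{sign}(v_j)$, and give a genome $x$ the score $\langle h,\xi(x)\rangle/\|h\|$, or 0 if $h=0$. By Hoeffding's inequality, a non-participant's score exceeds $t$ with probability at most $e^{-t^2/C}$.

We have $Z_j^0=\sqrt{S/N}\,u_j-\sqrt{R/N}\,v_j$, and $Z_j-Z_j^0\to0$ in probability uniformly in $j$. The central limit theorem and (C.1) give
$$\mathbb E[-Y_ju_j\operatorname{sign}(v_j)]=\frac{2\sqrt{RS}}N\sqrt{2/\pi}+o(1)\ge1.59\,c+o(1).$$
By Chebyshev's inequality, with probability $1-o(1)$,
$$-\sum_jY_ju_j\operatorname{sign}(v_j)\ge1.55\,cd,\qquad\|u\|\le1.1\sqrt d,\qquad\|Y\|\le C\sqrt d .$$
With the same probability, the $R\times d$ matrix of standardized case genotypes has operator norm at most $C\sqrt d$, because its entries are independent, centered and bounded [21].

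Suppose also that $\|T-Y\|\le c\sqrt d/2$. Then $\langle h,u\rangle\ge cd$ and $\|h\|\le C\sqrt d$. The average score of the cases is therefore
$$\frac{\langle h,u\rangle}{\sqrt R\,\|h\|}\ge c_2\sqrt{d/R}$$
for a constant $c_2>0$. By the operator norm bound, their average squared score is at most $Cd/R$. The Paley–Zygmund inequality shows that a constant fraction of the cases score above $\frac12c_2\sqrt{d/R}$. Using this threshold gives the stated level and power.

Replacing the target by a fresh case changes one record and turns $H_{\rm in}$ into $H_{\rm out}$. Differential privacy thus requires $c_1\le e^{\epsilon}e^{-c_1d/N}$. □
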